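\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\reg}{\mathcal J}
\newcommand{\fid}{\mathcal H}
\newcommand{\ud}{u^\dagger}
\newcommand{\eps}{\varepsilon}
\newcommand{\onep}{\mathbf 1_+}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{Sharp rates in the operator error for variational regularisation\\ with regular order bounds on finitely smoothing operators}
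\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a forward operator is only known to lie in an order interval of width $\eta$, the known Bregman distance estimates for variational regularisation contain a term $O(\eta)$, whatever the data fidelity. We find the true size of this term for operators onto $H^s(\mathbb T^d)$, $s>1/2$, assuming uniformly regular operator bounds, a Bregman distance comparable to a squared Hilbert norm, and a smooth source element that changes sign transversally. With the standard parameter choice rules it is $\eta^\theta$, where $\theta=\frac{2s+3}{2s+1}$. With exact, smooth and positive data and the best regularisation parameter, the exponent is $\max\{\theta,\frac{8s}{6s-1}\}$ for the $L^2$, Kullback--Leibler, $\chi^2$ and Hellinger fidelities. For the squared $2$-Wasserstein distance it is the strictly larger number $\frac{8s+8}{6s+3}$. Each exponent comes with a matching lower bound. We also show that oscillating bounds or infinitely smoothing operators can rule out every exponent above one for the residual method.
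\end{abstract}

\tableofcontents

\section{Introduction}

This paper is concerned with the linear equation
\begin{equation}\label{eq:ip}
Au=\bar f
\end{equation}
when neither the data nor the operator is available exactly. In place of $\bar f$ one has a measurement $f$ with $\fid(\bar f\mid f)\le\delta$, where $\fid$ is a data fidelity. In place of $A$ one has operators $A^l,A^u$ such that $A^lu\le Au\le A^uu$ for $u\ge0$. This description of operator errors is due to Korolev and Yagola~\cite{KY}, and it was applied to deblurring in~\cite{KL}. Bungert, Burger, Korolev and Sch\"onlieb~\cite{BBKS} combined it with general fidelities in the convex problem
\begin{equation}\label{eq:main}
\min_{u,v}\ \frac1\alpha\fid(v\mid f)+\reg(u)\qquad\text{s.t. }A^lu\le v\le A^uu .
\end{equation}
The corresponding \emph{residual method} replaces the first term by the constraint $\fid(v\mid f)\le\delta$. For exact data it reads
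\begin{equation}\label{eq:res}
\min_u\ \reg(u)\qquad\text{s.t. }A^lu\le\bar f\le A^uu .
\end{equation}

Under the source condition of~\cite{BO}, the Bregman distance to the exact solution is shown in~\cite{BBKS} to be $O(\delta^{1/\lambda}+\eta)$, where $\eta$ bounds $\norm{A^u-A^l}$. The number $\lambda$ depends on the fidelity, while the term $\eta$ is the same in every entry of \cite[Table~1]{BBKS}. A linear rate had been obtained earlier for the residual method with one-homogeneous regularisers~\cite{BKR}. We are not aware of published superlinear rates in $\eta$ for~\eqref{eq:main}, or of lower bounds.

For exact operators the limits of Tikhonov regularisation are well understood. In Hilbert spaces the worst-case squared error saturates at the power $4/3$ of the noise norm, and at the power $1$ under the discrepancy principle~\cite{Groetsch}; see~\cite{Jin} for nonlinear problems. Rates above the first power in Banach spaces can be found in~\cite{NHHKT,Grasmair}, and changing the norm in the data space is a known way to delay saturation~\cite{Egger}.

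Problem~\eqref{eq:main} meets a different obstruction, which is present even without noise. Informally, decreasing $\reg$ pushes the residual to one end of the admissible interval where the source element $\omega$ is positive, and to the other end where it is negative. The residual therefore tries to jump by about $\eta$ across $\{\omega=0\}$, which a function in the range of a smoothing operator cannot do. A transition layer forms, and its energy determines the error. This is related to the regularisation of bang-bang controls, where the measure of the set on which the adjoint state is small governs the rate~\cite{WW,vD}. We use the same type of measure estimate in~\eqref{eq:measure}.

\paragraph{Setup.}
All data are defined on the torus $\mathbb T^d=\R^d/\mathbb Z^d$, $d\ge1$, and $\ip{\cdot,\cdot}$ denotes the integral pairing. The unknown lies in an ordered Hilbert space $\X$ with norm $\norm\cdot$, such as $L^2$ or a Sobolev space with the pointwise order. We fix $s>1/2$ and put
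\[
\theta:=\frac{2s+3}{2s+1}\in(1,2).
\]

\begin{assumption}[Source condition]\label{a:source}
The operator $A\colon\X\to H^s$ is bounded, $\reg\colon\X\to\R$ is convex, and $\ud\ge0$ solves~\eqref{eq:ip}. There are $\omega\in C^\infty(\mathbb T^d)$ and $c_0,C_0>0$ such that
\[
D(u):=\reg(u)-\reg(\ud)-\ip{\omega,Au-\bar f}
\]
satisfies $c_0\norm{u-\ud}^2\le D(u)\le C_0\norm{u-\ud}^2$ for all $u\in\X$. The set $\Gamma:=\{\omega=0\}$ is non-empty and $\nabla\omega\ne0$ on $\Gamma$.
\end{assumption}

Thus $A^*\omega\in\partial\reg(\ud)$, and $D$ is the Bregman distance used in~\cite{BBKS}. The two-sided bound on $D$ holds whenever $\reg$ is strongly convex with Lipschitz gradient and $A^*\omega\in\partial\reg(\ud)$.

\begin{assumption}[Finite smoothing]\label{a:onto}
The operator $A$ maps $\X$ onto $H^s$.
\end{assumption}

\begin{assumption}[Regular bounds]\label{a:bounds}
We have $A^l=A-\eta P$ and $A^u=A+\eta Q$ with $\eta>0$ and positive linear operators $P,Q$, which may depend on $\eta$, such that
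\[
\norm{Pu}_{H^s}+\norm{Qu}_{H^s}+\norm{Pu}_{L^\infty}+\norm{Qu}_{L^\infty}\le C_0\norm u\quad\forall u\in\X,
\qquad (P+Q)\ud\ge c_0 .
\]
\end{assumption}

The letters $c,C$ denote positive constants. They may depend on $d,s,A,\ud,\omega$, the kind of fidelity and the constants in the hypotheses. They do not depend on $\eta,\alpha,\delta,f$, or on the parameters $\beta,\eps$ introduced below. The same applies to the thresholds implied by the word ``small''. We write $x\asymp y$ if $cy\le x\le Cy$. For instance, $\norm{A^u-A^l}_{\X\to L^p}\asymp\eta$ for $1\le p\le\infty$.

\paragraph{Main contribution.}
Under Assumptions~\ref{a:source}--\ref{a:bounds} we prove the following for small $\eta$.
\begin{itemize}
\item For fidelities that control a power of the Kantorovich--Rubinstein norm, the parameter choices of~\cite{BBKS} give the rate $O(\delta^{1/\lambda}+\eta^\theta)$. The error is at least $c\eta^\theta-C\delta^{1/\lambda}$ (Theorem~\ref{thm:coercive}).
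\item For five fidelities we find the order of the error jointly in $\alpha$ and $\eta$ (Theorem~\ref{thm:quadratic}). For exact data and small $\alpha$,
\[
D(u)\asymp\alpha^2+\min\bigl\{\eta^\theta,\ \eta^2\alpha^{-\frac{2s-1}{2s+2t}}\bigr\}.
\]
Here $t=0$ for the squared $L^2$ norm and the Kullback--Leibler, $\chi^2$ and squared Hellinger divergences, and $t=1$ for $W_2^2$. Except in the $L^2$ case, $\bar f$ has to be a smooth positive probability density. This yields the best exponent over all $\alpha>0$ (Corollary~\ref{cor:best}).
\end{itemize}
These lower bounds hold for each solution and each pair of bounds satisfying the assumptions, so no worst case is involved. We also show that the improvement over $O(\eta)$ needs both the $H^s$ estimate in Assumption~\ref{a:bounds} and a restriction such as Assumption~\ref{a:onto}. Finally, under all three assumptions and with exact data, the classical method based on a norm bound attains $O(\eta^2)$, which is faster than each of the rates above.

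\paragraph{Structure of the paper.}
Section~\ref{sec:est} splits the objective and estimates one part of it from both sides. The rates are derived in Section~\ref{sec:conv}. Section~\ref{sec:limits} deals with oscillating bounds, smooth kernels and norm bounds. A mollification estimate is proved in the appendix.

\begin{example}[Perturbed convolution kernel]\label{ex}
Let $\X=L^2$, $\reg(u)=\frac12\norm u^2$ and $A=(1-\Delta)^{-s/2}$, which is convolution with a kernel $k$. Let $A^l$ and $A^u$ have the kernels $k-\eta$ and $k+\eta$, so that $Pu=Qu=\int u$. For $\ud=1+\frac12\cos2\pi x_1$ we get
\[
\omega=1+\tfrac12(1+4\pi^2)^{s/2}\cos2\pi x_1 .
\]
Since $(1+4\pi^2)^{s/2}>2$, all three assumptions hold. Moreover, $\bar f$ is a smooth positive probability density.
\end{example}

\section{Primal and Dual Estimates}\label{sec:est}

Assumptions~\ref{a:source} and~\ref{a:bounds} are in force throughout this section. We call $(u,v)\in\X\times L^2$ \emph{feasible} if $A^lu\le v\le A^uu$. To treat all fidelities and parameter choices together, we consider
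\begin{equation}\label{eq:F}
\min\{\reg(u)+F(v): (u,v)\text{ feasible}\}
\end{equation}
with a convex $F\colon L^2\to[0,\infty]$. The functional $\reg$ is continuous and coercive, and feasible pairs satisfy $\norm v_{L^2}\le C\norm u$. Hence a solution exists if $F$ is lower semicontinuous and finite at some feasible pair. Our estimates apply to every solution.

\subsection{Splitting of the objective}

The next definition describes $F+\ip{\omega,\cdot}$ near an approximate minimiser $v_*$. In applications $\beta$ will be $\alpha$ or $0$, and $\eps$ will collect the data error.

\begin{definition}\label{def:type}
Fix $c_1,C_1>0$, and let $t\in\{0,1\}$ and $\beta,\eps\ge0$. We say that $F$ is of \emph{type} $(t,\beta,\eps)$ if there are $v_*\in H^s$ and $\kappa\in\R$ such that, with $B(v):=F(v)+\ip{\omega,v}-\kappa$, the following hold.
\begin{itemize}
\item[(F1)] $\norm{v_*-\bar f}_{H^s}\le C_1\beta$ and $\ip{\omega,\bar f-v_*}\ge c_1\beta$.
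\item[(F2)] $B(v_*)\le C_1\eps$. If $\beta>0$, then also
\[
B(v_*+w)\le C_1\bigl(\beta^{-1}\norm w_{H^{-t}}^2+\eps\bigr)\quad\text{whenever }\textstyle\int w=0,\ \norm w_{L^\infty}\le c_1 .
\]
\item[(F3)] For all $v\in L^2$ and all smooth $\psi$ with $\norm\psi_{C^1}+\beta\norm\psi_{C^2}\le c_1$,
\[
B(v)\ge\ip{\psi,v-v_*}-C_1\bigl(\beta\norm\psi_{H^t}^2+\eps\bigr).
\]
\end{itemize}
\end{definition}

From now on $F$ is of type $(t,\beta,\eps)$ and $\eta,\beta\le1$. The width of the transition layer and the error that it causes will turn out to be
\begin{equation}\label{eq:scales}
\ell:=\max\bigl\{\eta^{\frac1{2s+1}},\beta^{\frac1{2s+2t}}\bigr\},\qquad M:=\eta\,\ell^{\frac12-s}.
\end{equation}
Note that
\begin{equation}\label{eq:M}
\eta^2=\ell^{2s-1}M^2\le M^2\le\eta^\theta\le\eta .
\end{equation}
In particular, $\eta^2/M^2\to0$ as $\eta,\beta\to0$. Since $\nabla\omega\neq0$ on the compact set $\Gamma$, we also have
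\begin{equation}\label{eq:measure}
|\{|\omega|\le r\}|\le Cr\qquad\forall r>0.
\end{equation}

Let $\onep$ be the indicator function of $\{\omega>0\}$ and define
\[
R:=P+Q,\qquad Vu:=\onep Ru-Pu .
\]
Then $Au+\eta Vu$ equals $A^uu$ where $\omega>0$ and $A^lu$ elsewhere. For feasible pairs this gives
\begin{equation}\label{eq:S}
S(u,v):=\ip{\omega,Au+\eta Vu-v}=\int|\omega|\,|Au+\eta Vu-v|\,dx .
\end{equation}
Put $G(u,v):=S(u,v)+B(v)$, which is convex. By the definitions of $D$, $S$ and $B$, the objective in~\eqref{eq:F} differs by a constant from
\begin{equation}\label{eq:E}
E(u,v):=D(u)-\eta\ip{\omega,V(u-\ud)}+G(u,v).
\end{equation}
The middle term is at most $C\eta\norm{u-\ud}$ in absolute value. Finally, with $e_0:=c_0/(2C_0)$,
\begin{equation}\label{eq:e0}
\norm{u-\ud}\le e_0\quad\Longrightarrow\quad c_0/2\le Ru\le C .
\end{equation}

The following lemma converts estimates of $G$ into lower bounds for the error. Of Assumption~\ref{a:bounds} it uses only the $L^\infty$ bounds.

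\begin{lemma}\label{lem:segment}
Let $(u,v)$ solve~\eqref{eq:F} and let $(\tilde u,\tilde v)$ be feasible with $F(\tilde v)<\infty$. Put $e=\norm{u-\ud}$ and $\tilde e=\norm{\tilde u-\ud}$. Then
\[
\sigma\bigl(G(u,v)-G(\tilde u,\tilde v)\bigr)\le C\bigl(e^2+\eta^2+\sigma^2\tilde e^2\bigr)\qquad\forall\sigma\in(0,1].
\]
\end{lemma}
\begin{proof}
The pair $(u_\sigma,v_\sigma)=(1-\sigma)(u,v)+\sigma(\tilde u,\tilde v)$ is feasible, so $E(u,v)\le E(u_\sigma,v_\sigma)$. By convexity of $G$, the left-hand side of the claim is at most
\[
D(u_\sigma)-D(u)+C\sigma\eta(e+\tilde e)\le C_0(e+\sigma\tilde e)^2+C\eta(e+\sigma\tilde e).
\]
Young's inequality finishes the proof.
\end{proof}

\subsection{Primal test pairs}

The jump of $Vu$ can be handled in two ways. One can smooth it inside the order interval and pay through $S$, or pass its high frequencies on to $v$ and pay through $B$. These correspond to the two entries of the maximum in~\eqref{eq:scales}.

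\begin{lemma}\label{lem:primal}
Let Assumption~\ref{a:onto} hold and let $b\in(0,1]$. If $\eta$ and $\beta$ lie below a threshold depending on $b$, there is a feasible pair with
\[
\norm{\tilde u-\ud}\le C\bigl(\beta+b^{\frac12-s}M\bigr),\qquad G(\tilde u,\tilde v)\le C(bM^2+\eps),
\]
where $C$ does not depend on $b$.
\end{lemma}
\begin{proof}
Put $r=b\ell$ and let $\rho_r$ be the mollifier from Lemma~\ref{lem:moll}. Define
\[
Tu:=\begin{cases}(\rho_r*\onep)Ru-Pu&\text{if }\ell^{2s+1}=\eta\quad\text{(case I)},\\
\rho_r*(Vu)&\text{otherwise}\quad\text{(case II)}.\end{cases}
\]
By~\eqref{eq:measure}, $\norm{\onep(\cdot+y)-\onep}_{L^2}\le C|y|^{1/2}$. Every $g\in H^s$ satisfies $\norm{g(\cdot+y)-g}_{L^2}\le C|y|^{1/2}\norm g_{H^s}$. Hence Lemma~\ref{lem:moll} applies to $\onep$ with $N=C$, and to $Vu$ with $N=C\norm u$. In case~I we combine it with the product estimate~\cite{KP}
\[
\norm{g_1g_2}_{H^s}\le C\bigl(\norm{g_1}_{L^\infty}\norm{g_2}_{H^s}+\norm{g_1}_{H^s}\norm{g_2}_{L^\infty}\bigr).
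\]
In both cases we obtain
\[
\norm{\eta T}_{\X\to H^s}\le C\eta r^{\frac12-s}=Cb^{\frac12-s}M .
\]
This tends to zero with $\eta$. The operator $A$ has a bounded right inverse, so a Neumann series gives a right inverse of $A+\eta T$ of norm at most $C$. Applying it to $v_*-\bar f-\eta T\ud$ and using (F1), we find $\tilde u$ with
\[
(A+\eta T)\tilde u=v_*,\qquad\norm{\tilde u-\ud}\le C\bigl(\beta+b^{\frac12-s}M\bigr).
\]
Lowering the threshold, we may assume that~\eqref{eq:e0} applies to $\tilde u$. Let $w:=\eta(V-T)\tilde u$. Then $A\tilde u+\eta V\tilde u=v_*+w$ and $\norm w_{L^\infty}\le C\eta$.

In case~I take $\tilde v=v_*=A^l\tilde u+\eta(\rho_r*\onep)R\tilde u$. The pair is feasible because $0\le\rho_r*\onep\le1$ and $R\tilde u\ge0$. The function $w$ vanishes outside $\{|\omega|\le Cr\}$, so~\eqref{eq:measure} yields
\[
S(\tilde u,\tilde v)=\ip{\omega,w}\le C\eta r^2=Cb^2M^2 .
\]
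Moreover, $B(\tilde v)\le C_1\eps$.

In case~II we have $\beta=\ell^{2s+2t}>0$. Take $\tilde v=v_*+w=A^l\tilde u+\eta\onep R\tilde u$. The pair is feasible and $S(\tilde u,\tilde v)=0$. Since $w$ has mean zero, (F2) and Lemma~\ref{lem:moll} give
\[
B(\tilde v)\le C\bigl(\beta^{-1}\eta^2r^{1+2t}+\eps\bigr)=C\bigl(b^{1+2t}M^2+\eps\bigr).\qedhere
\]
\end{proof}

\subsection{Dual test functions}

Call a smooth function $\psi$ \emph{admissible} if $|\psi|\le|\omega|$ pointwise and $\norm\psi_{C^1}+\beta\norm\psi_{C^2}\le c_1$. For such $\psi$ and any feasible pair, \eqref{eq:S} shows that $S(u,v)\ge\ip{\psi,Au+\eta Vu-v}$. Adding (F3) eliminates $v$:
\begin{equation}\label{eq:dual}
G(u,v)\ge\ip{\psi,Au+\eta Vu-v_*}-C_1\bigl(\beta\norm\psi_{H^t}^2+\eps\bigr).
\end{equation}
We now choose a $\psi$ that detects the jump of $Vu$ and is small in $H^{-s}$. Assumption~\ref{a:onto} is not needed for this.

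\begin{lemma}\label{lem:dual}
Let $\eta$ and $\beta$ be small. Every feasible pair with $e:=\norm{u-\ud}\le e_0$ satisfies
\[
G(u,v)\ge cM^2-C(e^2+\beta^2+\eps).
\]
\end{lemma}
\begin{proof}
After permuting and reflecting the coordinates $x=(x_1,x')$, we have $\partial_1\omega>0$ at some point of $\Gamma$. In a box around this point, $\Gamma$ is a smooth graph $x_1=\gamma(x')$ and $\omega(x)/(x_1-\gamma(x'))\ge c$ off $\Gamma$. Fix a smooth $\zeta(x')\ge0$ with integral one and compact support in the base of the box. If $d=1$, put $\zeta=1$.

Fix an integer $m\ge s$ and a non-negative function in $C_c^\infty(1,2)$ with integral one. Take its $m$-th antiderivative that vanishes on $[2,\infty)$, and multiply it by a smooth cut-off equal to $1$ on $[-1,\infty)$ and to $0$ on $(-\infty,-2]$. The result is a function $\Psi\in C_c^\infty(\R)$ such that $\Psi^{(m)}$ is supported in $\{1\le|y|\le2\}$, is non-negative on $(0,\infty)$, and has integral one there. For $a\in(0,1]$ set
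\[
\psi(x):=a\,\eta\,\ell^{-2s}\,\zeta(x')\,\Psi^{(m)}\Bigl(\frac{x_1-\gamma(x')}{\ell}\Bigr).
\]
For small $\ell$ this function is supported in the box.

We have $\eta\ell^{-2s}\le\ell$ and $\beta\le\ell^{2s+2t}\le\ell$. Therefore $|\psi|\le Ca\ell$ and $\norm\psi_{C^1}+\beta\norm\psi_{C^2}\le Ca$. On the support of $\psi$ we have $|\omega|\ge c\ell$. Thus $\psi$ is admissible for small $a$.

The estimate $\norm\psi_{H^j}\le Ca\eta\ell^{-2s}\ell^{1/2-j}$ holds for $j=0,1$ by direct computation. It holds for $j=-m$ because $\psi$ equals $\ell^m\partial_1^m$ applied to the same expression with $\Psi$ in place of $\Psi^{(m)}$. By interpolation it holds for $j=-s$. Consequently,
\[
\norm\psi_{H^{-s}}\le CaM,\qquad\beta\norm\psi_{H^t}^2\le Ca^2M^2 .
\]

Now write $Au+\eta Vu-v_*=\eta\onep Ru+(A^lu-v_*)$. By (F1), the bracket has $H^s$ norm at most $C(e+\eta+\beta)$. Since $\psi\ge0$ on $\{\omega>0\}$, \eqref{eq:e0} gives
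\[
\ip{\psi,\eta\onep Ru}\ge\frac{c_0}2\,a\,\eta^2\ell^{1-2s}=\frac{c_0}2aM^2 .
\]
Inserting these estimates in~\eqref{eq:dual} and using Young's inequality, we get
\[
G(u,v)\ge\Bigl(\frac{c_0}2a-Ca^2\Bigr)M^2-C(e^2+\eta^2+\beta^2+\eps).
\]
Fix $a$ so small that the first coefficient is positive, and absorb $\eta^2$ using~\eqref{eq:M}.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

We first combine the three lemmas into an estimate for~\eqref{eq:F}. The rates for a particular fidelity then follow by determining its type.

\subsection{A two-sided estimate}

\begin{theorem}\label{thm:core}
Let Assumptions~\ref{a:source}--\ref{a:bounds} hold. There is $\eta_0>0$ such that, if $F$ is of type $(t,\beta,\eps)$ and $\eta,\beta\le\eta_0$, every solution $(u,v)$ of~\eqref{eq:F} satisfies
\begin{equation}\label{eq:core}
D(u)+\eps\asymp\beta^2+M^2+\eps .
\end{equation}
If also $\eps\le\eta_0$, then
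\begin{equation}\label{eq:gap}
\reg(\ud)-\reg(u)\ge c\beta-C(\eta+\eps).
\end{equation}
\end{theorem}
\begin{proof}
Put $e=\norm{u-\ud}$ and $\Lambda=\beta^2+M^2+\eps$.

\emph{Upper bound.} Compare $E(u,v)$ with its value at the pair from Lemma~\ref{lem:primal} for $b=1$. Since $\eta\le M$, this gives $\frac{c_0}2e^2+G(u,v)\le C\Lambda$. Taking $\psi=0$ in~\eqref{eq:dual} shows that $G(u,v)\ge-C_1\eps$. Hence
\begin{equation}\label{eq:upper}
D(u)\le C_0e^2\le C\Lambda,\qquad G(u,v)\le C\Lambda .
\end{equation}
If $\eps>\eta_0$, then $\Lambda\le3\eps$ and~\eqref{eq:core} follows. So let $\eps\le\eta_0$. For small $\eta_0$ we then have $e\le e_0$.

\emph{Lower bound in $\beta$.} The function $\psi=a\omega$ is admissible for small $a>0$. By~\eqref{eq:dual}, \eqref{eq:upper} and (F1),
\[
C\Lambda\ge a\ip{\omega,Au-\bar f}+(c_1a-Ca^2)\beta-C(\eta+\eps).
\]
Fix $a$ so that $c_1a-Ca^2>0$. Then
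\[
\reg(\ud)-\reg(u)=\ip{\omega,\bar f-Au}-D(u)\ge c\beta-C(\eta+\Lambda).
\]
This implies~\eqref{eq:gap}, because $M^2\le\eta$ and $\beta$ is small. The left-hand side is at most $Ce$, so
\begin{equation}\label{eq:beta}
\beta^2\le C(e^2+\eta^2+\eps).
\end{equation}

\emph{Lower bound in $M$.} Fix $b$ so small that the coefficient $Cb$ in Lemma~\ref{lem:primal} is at most half the constant $c$ in Lemma~\ref{lem:dual}, and decrease $\eta_0$ accordingly. The resulting test pair satisfies
\[
\norm{\tilde u-\ud}\le C(\beta+M),\qquad G(u,v)-G(\tilde u,\tilde v)\ge cM^2-C(e^2+\beta^2+\eps).
\]
Lemma~\ref{lem:segment} now gives
\[
(c\sigma-C\sigma^2)M^2\le C(e^2+\eta^2+\beta^2+\eps)\qquad\forall\sigma\in(0,1].
\]
Fix $\sigma$ so that the coefficient on the left is positive. Together with~\eqref{eq:beta} this yields $\beta^2+M^2\le C(e^2+\eta^2+\eps)$. By~\eqref{eq:M}, the term $\eta^2$ can be absorbed if $\eta_0$ is small. Thus $\Lambda\le C(D(u)+\eps)$.
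\end{proof}

\begin{remark}
For $q\in\partial\reg(u)$, the symmetric Bregman distance $(q-A^*\omega)(u-\ud)$ lies between $D(u)$ and $D(2u-\ud)\le CD(u)$. All our estimates therefore hold for it as well.
\end{remark}

\begin{remark}
The term $M^2$ is caused by the sign change. If $\omega$ has no zeros, then $V$ equals $Q$ or $-P$, and one can take $T=V$ in the proof of Lemma~\ref{lem:primal}. The first step above then gives $D(u)\le C(\beta^2+\eta^2+\eps)$.
\end{remark}

\subsection{Applications to specific fidelities}

\subsubsection{Coercive fidelities and the discrepancy principle}

For a finite signed measure $\mu$ let $\norm\mu_{\rm KR}:=\sup\{\ip{g,\mu}:\norm g_{L^\infty}\le1,\ \operatorname{Lip}(g)\le1\}$. We consider fidelities that are convex in $v$ and satisfy, for some $\lambda\ge1$,
\begin{equation}\label{eq:coercive}
\norm{v-f}_{\rm KR}^\lambda\le C_0\,\fid(v\mid f)\qquad\forall v\in L^2 .
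\end{equation}
This includes $\norm{v-f}_{L^p}^\lambda$, the total variation distance ($\lambda=1$) and $W_p^p$ ($\lambda=p$). By Pinsker-type inequalities it also includes the Kullback--Leibler, $\chi^2$ and squared Hellinger divergences ($\lambda=2$). As in~\cite{BBKS}, divergences and Wasserstein distances are set to $\infty$ unless $v$ is a probability density.

\begin{theorem}\label{thm:coercive}
Let Assumptions~\ref{a:source}--\ref{a:bounds} and~\eqref{eq:coercive} hold, let $\fid(\bar f\mid f)\le\delta$, and fix $\tau\ge1$. Consider any of the following situations.
\begin{itemize}
\item[(a)] $\lambda>1$, $(u,v)$ solves~\eqref{eq:main}, and $\eps=\delta/\alpha+\alpha^{1/(\lambda-1)}$.
\item[(b)] $\lambda=1$, $(u,v)$ solves~\eqref{eq:main} with small $\alpha$, and $\eps=\delta/\alpha$.
\item[(c)] $(u,v)$ solves~\eqref{eq:main} for some $\alpha>0$ and satisfies the discrepancy principle $\delta\le\fid(v\mid f)\le\tau\delta$, or $(u,v)$ is a solution of the residual method, and $\eps=\delta^{1/\lambda}$.
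\end{itemize}
Then, for small $\eta$,
\[
D(u)+\eps\asymp\eta^\theta+\eps .
\]
In particular, solutions of~\eqref{eq:res} satisfy $D(u)\asymp\eta^\theta$.
\end{theorem}
\begin{proof}
We show that $(u,v)$ solves~\eqref{eq:F} for an $F$ of type $(0,0,\eps)$, with $v_*=\bar f$, $\kappa=\ip{\omega,\bar f}$ and $c_1=1$. Theorem~\ref{thm:core} then applies with $M^2=\eta^\theta$. Condition (F1) is trivial. For $\norm\psi_{C^1}\le1$, \eqref{eq:coercive} gives a constant $C_2$ such that
\begin{equation}\label{eq:KR}
B(v)-\ip{\psi,v-\bar f}=F(v)+\ip{\omega-\psi,v-\bar f}\ge F(v)-C_2\bigl(\fid(v\mid f)^{1/\lambda}+\delta^{1/\lambda}\bigr)
\end{equation}
whenever $\fid(v\mid f)<\infty$.

In (a) and (b) take $F=\fid(\cdot\mid f)/\alpha$. Then $B(\bar f)\le\delta/\alpha$, which is (F2). In (a), Young's inequality bounds the right-hand side of~\eqref{eq:KR} from below by $-C(\alpha^{1/(\lambda-1)}+\delta^{1/\lambda})$ and also shows that $\delta^{1/\lambda}\le\eps$. In (b), the right-hand side is at least $-\eps$ if $\alpha\le1/C_2$. This proves (F3).

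In (c), a pair satisfying the discrepancy principle minimises $\reg$ among all feasible pairs whose fidelity is at most $\delta':=\fid(v\mid f)$. For the residual method the same holds with $\delta':=\delta$. Let $F$ be $0$ on $\{\fid(\cdot\mid f)\le\delta'\}$ and $\infty$ elsewhere. Then $B(\bar f)=0$ because $\delta'\ge\delta$, and (F3) follows from~\eqref{eq:KR} because $\delta'\le\tau\delta$.
\end{proof}

The a-priori choices of~\cite{BBKS} are $\alpha\asymp\delta^{1-1/\lambda}$ in (a) and a small constant $\alpha$ in (b). Both give $\eps\asymp\delta^{1/\lambda}$, and hence
\[
c\eta^\theta-C\delta^{1/\lambda}\le D(u)\le C\bigl(\eta^\theta+\delta^{1/\lambda}\bigr).
\]

\subsubsection{Locally quadratic fidelities}

The a-priori choices above do not involve $\eta$. To see whether a larger $\alpha$ can reduce the effect of the operator error, we need the precise dependence on $\alpha$. We treat three cases.
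\begin{itemize}
\item[(i)] $\fid(v\mid f)=\frac12\norm{v-f}_{L^2}^2$, and $t=0$.
\item[(ii)] $\fid(v\mid f)=\int\phi(v/f)f\,dx$, where $\phi(y)$ is $y\log y-y+1$, $(y-1)^2$ or $(\sqrt y-1)^2$, the measurement $f$ is an a.e.\ positive probability density, and $t=0$.
\item[(iii)] $\fid(v\mid f)=W_2^2(v,f)$ for the geodesic distance on $\mathbb T^d$, the measurement $f$ is any probability measure, and $t=1$.
\end{itemize}

\begin{theorem}\label{thm:quadratic}
Let Assumptions~\ref{a:source}--\ref{a:bounds} hold, let $\fid$ be as in (i)--(iii), and let $\fid(\bar f\mid f)\le\delta$. In (ii) and (iii) assume that $\bar f$ is a smooth, strictly positive probability density. Then, for small $\eta$ and $\alpha$, every solution of~\eqref{eq:main} satisfies
\begin{equation}\label{eq:quadratic}
D(u)+\frac\delta\alpha\asymp\alpha^2+\min\bigl\{\eta^\theta,\ \eta^2\alpha^{-\frac{2s-1}{2s+2t}}\bigr\}+\frac\delta\alpha .
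\end{equation}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:core} it suffices to show that $F=\fid(\cdot\mid f)/\alpha$ is of type $(t,\alpha,\delta/\alpha)$. In each case we shall have $B\ge0$, and for $F(v)<\infty$ we shall find a number $N=N(v)\ge0$ such that
\begin{equation}\label{eq:N}
N^2\le C(\alpha B(v)+\delta),\qquad\ip{\psi,v-v_*}\le C\norm\psi_{H^t}N+C\norm\psi_{C^2}N^2
\end{equation}
for all smooth $\psi$. These two estimates imply
\[
\ip{\psi,v-v_*}\le\bigl(\tfrac12+C\alpha\norm\psi_{C^2}\bigr)\bigl(B(v)+\delta/\alpha\bigr)+C\alpha\norm\psi_{H^t}^2,
\]
which gives (F3) if $c_1$ is small. It remains to verify (F1), (F2) and~\eqref{eq:N}.

\emph{Case (i).} Take $v_*=\bar f-\alpha\omega$. For a suitable $\kappa$ we have $\alpha B(v)=\frac12\norm{v-v_*+\bar f-f}_{L^2}^2$. Since $\norm{\bar f-f}_{L^2}^2\le2\delta$, all conditions hold with $N=\norm{v-v_*}_{L^2}$.

\emph{Case (ii).} For small $\alpha$, the intermediate value theorem gives $\mu\in[\min\omega,\max\omega]$ such that $q:=(\phi')^{-1}(\alpha(\mu-\omega))$ satisfies $\int q\bar f=1$. Put $v_*=q\bar f$. In every $C^k$ norm we have $q=1+\alpha(\mu-\omega)/\phi''(1)+O(\alpha^2)$. Hence
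\[
\ip{\omega,\bar f-v_*}=\ip{\omega-\mu,(1-q)\bar f}=\frac\alpha{\phi''(1)}\int(\omega-\mu)^2\bar f\,dx+O(\alpha^2).
\]
As $\omega$ is not constant, (F1) follows.

The three functions $\phi$ satisfy $\phi(y)-\phi(q)-\phi'(q)(y-q)=q^\nu\phi(y/q)$ with $\nu=1,2,\frac12$, respectively. So for a suitable $\kappa$ and all probability densities $v$,
\[
\alpha B(v)=\int q^\nu\,\phi\Bigl(\frac{v/q}f\Bigr)f\,dx .
\]
For $y,y'$ in a fixed compact subset of $(0,\infty)$ and all $z>0$,
\[
z\phi(y'/z)\le C\bigl(z\phi(y/z)+(y-y')^2\bigr).
\]
Indeed, the quotient $\phi(y'/z)/\phi(y/z)$ stays bounded as $z\to0$ and as $z\to\infty$, while $z\phi(y/z)\asymp(y-z)^2$ for $z$ in a compact subset of $(0,\infty)$. Taking $y=\bar f$, $y'=\bar f+w/q$ and $z=f$ proves (F2) for small $c_1$.

Finally, $\phi(y)\ge(\sqrt y-1)^2$ for all three functions. Therefore
\[
\norm{\sqrt{v/q}-\sqrt f}_{L^2}^2\le C\alpha B(v),\qquad\norm{\bar f^{1/2}-\sqrt f}_{L^2}^2\le\delta .
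\]
Let $g=\sqrt v-\sqrt{v_*}$ and $N=\norm g_{L^2}$. The first part of~\eqref{eq:N} follows from the triangle inequality, and the second from $v-v_*=2\sqrt{v_*}\,g+g^2$.

\emph{Case (iii).} Let $\alpha\norm{\nabla^2\omega}_{L^\infty}\le1$. Then $\Phi(y)=y+\frac\alpha2\nabla\omega(y)$ is a diffeomorphism of $\R^d$ and of $\mathbb T^d$, with a $2$-Lipschitz inverse $\Theta$. On $\R^d$ the function $y\mapsto|x-y|^2+\alpha\omega(y)$ has Hessian between $I$ and $3I$. It is minimal at $\Theta(x)$, and its minimum $m(x)$ is periodic in $x$. Minimising over the lifts of $y$, we obtain on the torus
\[
\tfrac12\operatorname{dist}(y,\Theta x)^2\le\operatorname{dist}(x,y)^2+\alpha\omega(y)-m(x)\le\tfrac32\operatorname{dist}(y,\Theta x)^2 .
\]
Integrate against couplings of $f$ and $v$ and take infima. With $\kappa=\ip{m,f}/\alpha$ this gives
\begin{equation}\label{eq:W}
\tfrac12W_2^2(v,\Theta_\#f)\le\alpha B(v)\le\tfrac32W_2^2(v,\Theta_\#f).
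\end{equation}
Put
\[
v_*:=\Theta_\#\bar f=(\bar f\circ\Phi)\det\nabla\Phi=\bar f+\tfrac\alpha2\operatorname{div}(\bar f\nabla\omega)+O(\alpha^2),
\]
where the expansion holds in every $C^k$ norm. Then $\ip{\omega,\bar f-v_*}=\frac\alpha2\int\bar f|\nabla\omega|^2+O(\alpha^2)$, and (F1) follows. Moreover, $W_2(v_*,\Theta_\#f)\le2\sqrt\delta$.

For (F2) we use the standard comparison of $W_2$ with $H^{-1}$, cf.~\cite{Peyre}. By the Benamou--Brenier formula~\cite{BB}, $W_2^2(v_0,v_1)\le\int_0^1\!\int|j|^2/v_\sigma\,dx\,d\sigma$ whenever $\partial_\sigma v_\sigma+\operatorname{div}j=0$. Take $v_\sigma=v_*+\sigma w$, which is bounded below by a positive constant for small $c_1$, and $j=\nabla(-\Delta)^{-1}w$. This gives $W_2^2(v_*+w,v_*)\le C\norm w_{H^{-1}}^2$. Now (F2) follows from~\eqref{eq:W} and the triangle inequality.

Let $N=W_2(v,v_*)$. The first part of~\eqref{eq:N} again follows from~\eqref{eq:W}. For the second, integrate
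\[
\psi(y)-\psi(x)\le|\nabla\psi(x)|\operatorname{dist}(x,y)+C\norm\psi_{C^2}\operatorname{dist}(x,y)^2
\]
against an optimal coupling of $v_*$ and $v$, and use the Cauchy--Schwarz inequality and $v_*\le C$.
\end{proof}

In case (i), the terms $\alpha^2+\delta/\alpha$ and the shift of the data by $\alpha\omega$ are familiar from the theory for exact operators~\cite{Groetsch,NHHKT}. The new part of~\eqref{eq:quadratic} is the term containing $\eta$.

\subsection{The best regularisation parameter}

Define
\[
\theta_0:=\max\Bigl\{\frac{2s+3}{2s+1},\frac{8s}{6s-1}\Bigr\},\qquad\theta_1:=\frac{8s+8}{6s+3}.
\]
For all $s>1/2$ we have $\theta\le\theta_0<\theta_1<2$, and $\theta_0>\theta$ if and only if $s>3/2$.

\begin{corollary}\label{cor:best}
In the setting of Theorem~\ref{thm:quadratic}, let $f=\bar f$ and let $(u_\alpha,v_\alpha)$ solve~\eqref{eq:main}. Then, for small $\eta$,
\[
\inf_{\alpha>0}D(u_\alpha)\asymp\eta^{\theta_t}.
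\]
The choice $\alpha=\eta^{\theta_t/2}$ gives $D(u_\alpha)\le C\eta^{\theta_t}$, and it does so also for noisy data with $\delta\le\eta^{3\theta_t/2}$.
\end{corollary}
\begin{proof}
Fix a small $\alpha_0>0$. For $\alpha\le\alpha_0$ we use~\eqref{eq:quadratic} with $\delta=0$. The terms $\alpha^2$ and $\eta^2\alpha^{-(2s-1)/(2s+2t)}$ are monotone in opposite directions, and they agree when $\alpha^2=\eta^{8(s+t)/(6s+4t-1)}$. Hence the infimum over $\alpha\le\alpha_0$ has the exponent
\[
\max\Bigl\{\theta,\frac{8(s+t)}{6s+4t-1}\Bigr\}=\theta_t .
\]
The claims about $\alpha=\eta^{\theta_t/2}$ follow by substitution in~\eqref{eq:quadratic}.

For $\alpha>\alpha_0$, comparing the two minimality inequalities gives $\reg(u_\alpha)\le\reg(u_{\alpha_0})$. By~\eqref{eq:gap},
\[
C\norm{u_\alpha-\ud}\ge\reg(\ud)-\reg(u_\alpha)\ge c\alpha_0-C\eta .
\]
So $D(u_\alpha)$ is bounded away from zero in this range.
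\end{proof}

Exact data are compatible with every noise level. The lower bound therefore also limits the worst-case error of every parameter choice rule for these fidelities, even of a rule that knows $\ud$.

\section{Limits of the Improvement}\label{sec:limits}

In this section the data are exact. Problem~\eqref{eq:res} is problem~\eqref{eq:F} with $F=0$ at $\bar f$ and $F=\infty$ elsewhere. This $F$ is of type $(0,0,0)$ with $v_*=\bar f$, and $G(u,\bar f)=S(u,\bar f)$.

\subsection{Oscillating bounds}

If $P$ and $Q$ are only uniformly bounded into $L^\infty$, the linear rate of~\cite{BBKS} can be attained. As in the classical saturation argument~\cite{Groetsch}, we place the perturbation at a frequency adapted to its size.

\begin{proposition}\label{prop:rough}
Let Assumptions~\ref{a:source} and~\ref{a:onto} hold, and let $\xi$ be a positive bounded linear functional on $\X$ with $\xi(\ud)=1$. Put $n=\lceil\eta^{-1/(2s)}\rceil$, $g_n(x)=\cos2\pi nx_1$ and
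\[
A^lu=Au-\eta\,\xi(u)(2-g_n),\qquad A^uu=Au+\eta\,\xi(u)(2+g_n).
\]
Then there is $c>0$, depending also on $\xi$, such that for all sufficiently small $\eta$ every solution of~\eqref{eq:res} satisfies $D(u)\ge c\eta$.
\end{proposition}
\begin{proof}
Here $Ru=4\xi(u)$ and $\norm{\eta P}_{\X\to H^s}\le C\sqrt\eta$. Repeat case~I of Lemma~\ref{lem:primal} with $b=1$. Now $\norm{\eta T}_{\X\to H^s}\le C\sqrt\eta$, and we obtain a feasible pair $(\tilde u,\bar f)$ with $\norm{\tilde u-\ud}\le C\sqrt\eta$ and $G(\tilde u,\bar f)\le C\eta^\theta$.

We may assume that $e=\norm{u-\ud}$ is so small that $\xi(u)\ge1/2$. Let $\psi=a\omega^2g_n$ with $a=1/\norm\omega_{L^\infty}$. Then $|\psi|\le|\omega|$, and $\norm\psi_{H^{-s}}\le Cn^{-s}\le C\sqrt\eta$ because $\omega$ is smooth. We have $Vu=\xi(u)(4\cdot\onep-2+g_n)$, and by the Riemann--Lebesgue lemma
\[
\ip{\psi,4\cdot\onep-2+g_n}\to\frac a2\int\omega^2\,dx>0\qquad\text{as }n\to\infty .
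\]
Hence~\eqref{eq:S} gives
\[
G(u,\bar f)\ge\ip{\psi,A(u-\ud)+\eta Vu}\ge c\eta-C\sqrt\eta\,e\ge\tfrac c2\eta-Ce^2 .
\]
Since $\theta>1$, Lemma~\ref{lem:segment} yields $(c\sigma-C\sigma^2)\eta\le C(e^2+\eta^2)$ for small $\eta$. A fixed small $\sigma$ proves the claim.
\end{proof}

\subsection{Smooth kernels}

We next drop Assumption~\ref{a:onto}, so that $A$ may smooth by more than $s$ derivatives. Lemma~\ref{lem:primal} is no longer available, and we compare the problems of widths $\eta$ and $2\eta$ instead.

\begin{theorem}\label{thm:smooth}
Let Assumptions~\ref{a:source} and~\ref{a:bounds} hold with $P,Q$ independent of $\eta$, and let $P\ud$ and $Q\ud$ be continuous and strictly positive. Suppose that every continuous function is a uniform limit of elements of $A(\X)$. Then any solutions $u_\eta$ of~\eqref{eq:res} satisfy
\[
\limsup_{\eta\to0}\ \eta^{-\theta}D(u_\eta)>0 .
\]
If the hypotheses hold for every $s>1/2$, then $D(u_\eta)=O(\eta^p)$ fails for every $p>1$.
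\end{theorem}
\begin{proof}
The second claim follows from the first, since $\theta\to1$ as $s\to\infty$. Suppose that $e_\eta:=\norm{u_\eta-\ud}$ satisfies $e_\eta^2=o(\eta^\theta)$, and put
\[
k(\eta):=\frac{E(u_\eta,\bar f)}\eta=\ip{\omega,V\ud}+\frac{\reg(u_\eta)-\reg(\ud)}\eta .
\]
By~\eqref{eq:E} and Lemma~\ref{lem:dual}, $\eta k(\eta)\ge c\eta^\theta-C(e_\eta^2+\eta e_\eta)$. As $\theta<2$, we get
\begin{equation}\label{eq:k}
k(\eta)\ge c\eta^{\theta-1}\quad\text{for all sufficiently small }\eta .
\end{equation}
Note that $\ud-h$ is feasible in~\eqref{eq:res} if and only if
\begin{equation}\label{eq:feas}
-\eta P(\ud-h)\le Ah\le\eta Q(\ud-h).
\end{equation}

We first show that $\limsup_{\eta\to0}k(\eta)\le0$. Approximate $\onep$ in $L^1$ by a continuous function $g$ with values in $(0,1)$. Then approximate $gR\ud-P\ud$ uniformly by some $Az$. In this way $\ip{\omega,V\ud-Az}$ can be made arbitrarily small, while $Az$ lies between $-P\ud$ and $Q\ud$ at a positive distance from both. For sufficiently small $\eta$, the element $h=\eta z$ satisfies~\eqref{eq:feas}. Thus $k(\eta)\le\ip{\omega,V\ud-Az}+C_0\eta\norm z^2$, which proves the assertion.

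Next choose $K$ such that $|Ph|\le K\norm hP\ud$ and $|Qh|\le K\norm hQ\ud$ for all $h\in\X$. Let $h=\ud-u_\eta$ and $h'=2(1-3Ke_\eta)h$, with $\eta$ so small that $3Ke_\eta<1$. By~\eqref{eq:feas},
\[
Ah'\le2\eta(1-3Ke_\eta)(1+Ke_\eta)Q\ud\le2\eta(1-2Ke_\eta)Q\ud\le2\eta Q(\ud-h').
\]
The lower constraint is checked in the same way, so $\ud-h'$ is feasible for the width $2\eta$. Consequently,
\[
\reg(u_{2\eta})-\reg(\ud)\le-\ip{\omega,Ah'}+4C_0e_\eta^2\le-2\ip{\omega,Ah}+Ce_\eta^2\le2\bigl(\reg(u_\eta)-\reg(\ud)\bigr)+Ce_\eta^2 .
\]
This says that $k(2\eta)\le k(\eta)+Ce_\eta^2/\eta$. Iterating, and using $\limsup k\le0$ and $\theta>1$, we obtain
\[
k(\eta)\le C\sum_{j\ge1}\frac{e_{2^{-j}\eta}^2}{2^{-j}\eta}=o(\eta^{\theta-1}),
\]
which contradicts~\eqref{eq:k}.
\end{proof}

The hypotheses hold for every $s$ if $A$ in Example~\ref{ex} is replaced by the Gaussian blur $e^\Delta$. In that case the exponent one of~\cite{BBKS} cannot be raised, although the data are exact, the solution is a trigonometric polynomial and the kernel bounds are simply $k\pm\eta$.

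\subsection{Comparison with norm bounds}

Order bounds imply a norm bound for the midpoint $\bar A=(A^l+A^u)/2$. They are more informative than that norm bound, and \cite[Section~1]{BBKS} suggests that they may lead to better reconstructions. For regular bounds and exact data the asymptotic comparison goes the other way. The generalised discrepancy principle~\cite{GLY} selects $\alpha$ by equality in~\eqref{eq:gdp} below, where $h$ is the norm bound on $\bar A-A$.

\begin{proposition}\label{prop:norm}
Let Assumptions~\ref{a:source}--\ref{a:bounds} hold, let $\eta$ be small and $h\le C_0\eta$. Let $u_\alpha$ minimise $\frac1{2\alpha}\norm{\bar Au-\bar f}_{L^2}^2+\reg(u)$. Then $D(u_\alpha)\le C\eta^2$ for every $\alpha>0$ such that
\begin{equation}\label{eq:gdp}
\norm{\bar Au_\alpha-\bar f}_{L^2}\le h\norm{u_\alpha}.
\end{equation}
\end{proposition}
\begin{proof}
Since $\norm{\bar A-A}_{\X\to H^s}\le C\eta$, for every $\alpha\ge0$ there is $\tilde u_\alpha$ with $\bar A\tilde u_\alpha=\bar f-\alpha\omega$ and $\norm{\tilde u_\alpha-\ud}\le C(\alpha+\eta)$. Up to a constant, the objective equals
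\[
D(u)+\ip{\omega,(A-\bar A)(u-\ud)}+\frac1{2\alpha}\norm{\bar Au-\bar f+\alpha\omega}_{L^2}^2 .
\]
Comparison with $\tilde u_\alpha$ gives, for all $\alpha>0$,
\[
D(u_\alpha)+\alpha^{-1}\norm{\bar Au_\alpha-\bar f+\alpha\omega}_{L^2}^2\le C(\alpha+\eta)^2 .
\]
So there is $\alpha_1>0$ such that $\norm{\bar Au_\alpha-\bar f}_{L^2}\ge\alpha\norm\omega_{L^2}-C\alpha^{3/2}\ge c\alpha$ for $\eta\le\alpha\le\alpha_1$. This residual is non-decreasing in $\alpha$. On the other hand, $\reg(u_\alpha)\le\reg(\tilde u_0)\le C$ gives $\norm{u_\alpha}\le C$, so~\eqref{eq:gdp} bounds the residual by $C\eta$. Hence $\alpha\le C\eta$, and the claim follows.
\end{proof}

Under Assumptions~\ref{a:source}--\ref{a:bounds}, the exponents below two are therefore a property of the method~\eqref{eq:main} and are not forced by the available information. This does not conflict with the experiments in~\cite{BKR}, which use total variation regularisation and lie outside our assumptions. Table~\ref{tab} collects the rates for~\eqref{eq:main}.

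\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l||c|c|c}
Fidelity&Rate in~\cite{BBKS}&Theorem~\ref{thm:coercive}&Exponent for best $\alpha$\\
\hline\hline
Sq.\ $L^2$, KL, $\chi^2$, sq.\ Hellinger&$\sqrt\delta+\eta$&$\sqrt\delta+\eta^\theta$&$\max\{\theta,\frac{8s}{6s-1}\}$\\
\hline
$W_2^2$&$\sqrt\delta+\eta$&$\sqrt\delta+\eta^\theta$&$\frac{8s+8}{6s+3}$\\
\hline
Other $W_\lambda^\lambda$ and $\norm\cdot_{L^p}^\lambda$&$\delta^{1/\lambda}+\eta$&$\delta^{1/\lambda}+\eta^\theta$&not determined\\
\hline
$L^p$ ball of radius $\delta$&$\delta+\eta$&$\delta+\eta^\theta$&$\theta$
\end{tabular}
\caption{Orders of the Bregman distance under Assumptions~\ref{a:source}--\ref{a:bounds}, with $\theta=\frac{2s+3}{2s+1}$. The last column gives the exponent of $\eta$ for exact data; its first two entries require the hypotheses of Corollary~\ref{cor:best}. The powers of $\eta$ in the last two columns are sharp. No claim is made about sharpness in $\delta$.}
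\label{tab}
\end{table}

\section{Conclusions}

For finitely smoothing operators with regular order bounds and a quadratic Bregman distance, a transversal sign change of a smooth source element fixes the rate in the operator error. The rate is faster than linear and slower than quadratic. The fidelity, which is usually chosen to model the noise, also affects this rate once $\alpha$ is adapted to $\eta$. For $s=2$, the exponent is $7/5$ for the residual method, $16/11$ for the Kullback--Leibler divergence with the best parameter, and $8/5$ for the squared Wasserstein distance with the best parameter. Our arguments use the quadratic behaviour of the Bregman distance from both sides, and they do not cover one-homogeneous regularisers such as total variation.

\begin{thebibliography}{99}
\bibitem{KY} Y.~Korolev and A.~Yagola. Making use of a partial order in solving inverse problems. \emph{Inverse Problems} 29 (2013).
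\bibitem{KL} Y.~Korolev and J.~Lellmann. Image reconstruction with imperfect forward models and applications in deblurring. \emph{SIAM J. Imaging Sci.} 11 (2018). arXiv:1708.01244.
\bibitem{BBKS} L.~Bungert, M.~Burger, Y.~Korolev and C.-B.~Sch\"onlieb. Variational regularisation for inverse problems with imperfect forward operators and general noise models. \emph{Inverse Problems} 36 (2020). arXiv:2005.14131.
\bibitem{BO} M.~Burger and S.~Osher. Convergence rates of convex variational regularization. \emph{Inverse Problems} 20 (2004).
\bibitem{BKR} M.~Burger, Y.~Korolev and J.~Rasch. Convergence rates and structure of solutions of inverse problems with imperfect forward models. \emph{Inverse Problems} 35 (2019). arXiv:1806.10038.
\bibitem{Groetsch} C.~W.~Groetsch. \emph{The Theory of Tikhonov Regularization for Fredholm Equations of the First Kind}. Pitman, 1984.
\bibitem{Jin} Q.~Jin. On saturation of the discrepancy principle for nonlinear Tikhonov regularization in Hilbert spaces. arXiv:2405.08269 (2024).
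\bibitem{NHHKT} A.~Neubauer, T.~Hein, B.~Hofmann, S.~Kindermann and U.~Tautenhahn. Improved and extended results for enhanced convergence rates of Tikhonov regularization in Banach spaces. \emph{Appl. Anal.} 89 (2010).
\bibitem{Grasmair} M.~Grasmair. Variational inequalities and improved convergence rates for Tikhonov regularisation on Banach spaces. arXiv:1107.2471 (2011).
\bibitem{Egger} H.~Egger. Y-scale regularization. \emph{SIAM J. Numer. Anal.} 46 (2008).
\bibitem{WW} G.~Wachsmuth and D.~Wachsmuth. Convergence and regularization results for optimal control problems with sparsity functional. \emph{ESAIM Control Optim. Calc. Var.} 17 (2011).
\bibitem{vD} N.~von Daniels. Tikhonov regularization of control-constrained optimal control problems. \emph{Comput. Optim. Appl.} 70 (2018). arXiv:1704.05797.
\bibitem{KP} T.~Kato and G.~Ponce. Commutator estimates and the Euler and Navier--Stokes equations. \emph{Comm. Pure Appl. Math.} 41 (1988).
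\bibitem{Peyre} R.~Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24 (2018).
\bibitem{BB} J.-D.~Benamou and Y.~Brenier. A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem. \emph{Numer. Math.} 84 (2000).
\bibitem{GLY} A.~V.~Goncharskii, A.~S.~Leonov and A.~G.~Yagola. A generalized discrepancy principle. \emph{USSR Comput. Math. Math. Phys.} 13 (1973).
\end{thebibliography}

\appendix
\section{Mollification of functions with jumps}

The following is a standard estimate for the Besov space $B^{1/2}_{2,\infty}$. Fix an even, non-negative $\rho\in C_c^\infty(\R^d)$ with integral one and support in the unit ball, and put $\rho_r=r^{-d}\rho(\cdot/r)$.

\begin{lemma}\label{lem:moll}
Let $z\in L^2(\mathbb T^d)$ satisfy $\norm z_{L^2}\le N$ and $\norm{z(\cdot+y)-z}_{L^2}\le N|y|^{1/2}$ for all $y\in\R^d$. Then for $s>1/2$, $t\in\{0,1\}$ and $0<r\le1$,
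\[
\norm{\rho_r*z}_{H^s}\le CNr^{\frac12-s},\qquad\norm{z-\rho_r*z}_{H^{-t}}\le CNr^{\frac12+t}.
\]
\end{lemma}
\begin{proof}
Apply Parseval's identity to translations of length $2^{-j-2}$ in each coordinate direction. This gives
\[
\sum_{2^j\le|k|_\infty<2^{j+1}}|\hat z(k)|^2\le CN^22^{-j},\qquad j\ge0 .
\]
Since $\rho$ is smooth and even, $|\hat\rho(rk)|\le C\min\{1,|rk|^{-s}\}$ and $|1-\hat\rho(rk)|\le C\min\{1,|rk|^2\}$. Therefore
\begin{align*}
\norm{\rho_r*z}_{H^s}^2&\le CN^2\Bigl(1+\sum_{j\ge0}2^{(2s-1)j}\min\{1,(2^jr)^{-2s}\}\Bigr)\le CN^2r^{1-2s},\\
\norm{z-\rho_r*z}_{H^{-t}}^2&\le CN^2\sum_{j\ge0}2^{-(1+2t)j}\min\{1,(2^jr)^4\}\le CN^2r^{1+2t}.
\end{align*}
In both lines we split the sum at $2^j=1/r$, using $2s>1$ and $1+2t<4$, respectively.
\end{proof}

\end{document}
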